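# Coverage of Minimum-Volume Multi-Source Prediction-Powered Inference under Tied Oracle Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-source prediction-powered inference (MPPI) weights $S$ pseudo-labeled datasets so that the confidence ellipsoid for a $p$-dimensional parameter has the smallest estimated volume. Its coverage guarantee assumes that the population volume has a unique minimizer, although the volume is not convex in the weights. We study what happens without this assumption, for smooth losses and homogeneous distributions. If the oracle ellipsoid has at most twice the volume of the semiparametrically efficient one, the asymptotic coverage remains nominal. The factor two is sharp for all $p,S\ge2$. Under a nondegeneracy condition, which holds whenever the pseudo-label scores have densities, the worst-case asymptotic undercoverage has exact order $\min\{1,S\log p/\sqrt p\}$, except that it vanishes for $(p,S)=(2,1)$. Here the sample sizes tend to infinity first, and the worst case ranges over distributions, losses, predictors and sample-size ratios. In the same setting, we find the leading constant when $p\to\infty$ and $S=p^{o(1)}$, and we show that the worst-case coverage tends to zero exactly when $S\log p/\sqrt p\to\infty$. An example shows that the nondegeneracy condition cannot be dropped.

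## 1 Introduction

Prediction-powered inference uses predictions on unlabeled data to sharpen the conclusions drawn from a labeled sample (Angelopoulos et al., 2023). Many of its extensions tune the contribution of one or several predictors on the data that are then used for inference (Angelopoulos et al., 2024; Shan et al., 2026; Yu et al., 2026). Their tuning criterion is typically the trace of a covariance matrix. This is a convex quadratic whose minimizers all give the same influence function, so reusing the data has no first-order effect.

Li, Jiang and Zhang (2026) proposed minimizing the volume of the confidence ellipsoid instead. Their method, MPPI, assigns one scalar weight to each source and minimizes a log-determinant over the simplex. They prove nominal asymptotic coverage when the oracle weight is unique. However, two weights can give ellipsoids of equal volume and different shapes. The data then decide which ellipsoid is reported, and this decision can depend on the estimation error. This leads to the following question.

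*How much coverage can be lost by reporting the smallest ellipsoid, and how does the loss depend on the numbers of parameters and sources?*

Undercoverage after selection is well known. Stensrud (2026) illustrates a finite-sample loss from reporting the smallest of several standard errors. Hoshino and Nakano (2026) show that choosing among $J$ valid scalar comparisons by pre-treatment fit can bring the coverage down to $(1-\alpha)^J$. Simultaneous inference protects against every selection rule (Berk et al., 2013), and conditional inference modifies the region to account for a given rule (Lee et al., 2016; Taylor et al., 2016). These results do not determine the coverage of the unmodified MPPI ellipsoid. A union bound over $J$ ellipsoids allows the Wald statistic to grow by order $\sqrt{p\log J}$, which is never negligible next to its standard deviation $\sqrt{2p}$. We show that, under a nondegeneracy condition, volume minimization adds at most about $2S\log p$ when $p$ is large, however many weights are tied.

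We make three contributions, all for smooth losses and homogeneous distributions. First, we show that ties are harmless if the oracle volume is at most twice the efficient volume, and that this constant is sharp. Second, under the nondegeneracy condition, we prove an explicit tail bound for the selected Wald statistic. Third, we construct mean estimation problems that match this bound. Together, the last two results give the order of the worst-case undercoverage for every $(p,S)$, and its leading constant when $p\to\infty$ and $S=p^{o(1)}$. In particular, the worst-case coverage can be arbitrarily close to zero for $p=2$, whereas for fixed $S$ it returns to the nominal level as $p\to\infty$.

Several tools come from earlier work. The tail bound uses the linear randomization and change of variables of Tian Harris et al. (2016), and the Kac–Rice view of a selected optimizer developed by Taylor et al. (2016) and Green and Taylor (2025). We combine these with log-concavity and a polynomial extrapolation in the noise level. The function $\det(I+JJ^\top)^{1/2}$ behind the factor two is the area integrand of minimal graphs, and its convexity properties below the value two are familiar in that field (Jost and Xin, 1999; Xin and Yang, 2008).

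Section 2 describes MPPI. Section 3 gives the results and the extremal examples, and Section 4 discusses their scope. Proofs are in the supplementary material that follows.

## 2 Model Setup

Let $(X,Y)\sim\mathcal P$, and let $\theta^*$ minimize $\mathbb E\ell_\theta(X,Y)$ over $\Theta\subset\mathbb R^p$. We observe $N_0$ labeled pairs and, for $s=1,\dots,S$, a source sample of $N_s$ covariates with a fixed predictor $f^{(s)}$. All observations are independent draws from $\mathcal P$. Write $\mathbb P_0,\dots,\mathbb P_S$ for the empirical averages.

Let $\mathcal W=\{w\in[0,1]^S:\sum_s w_s\le1\}$, with vertices $e_0=0,e_1,\dots,e_S$, and put $w_0=1-\sum_{s\ge1}w_s$. The weighted estimator is

$$\widehat\theta(w)\in\arg\min_{\theta\in\Theta}\Big[\mathbb P_0\ell_\theta(X,Y)+\sum_{s=1}^Sw_s(\mathbb P_s-\mathbb P_0)\ell_\theta(X,f^{(s)}(X))\Big].$$

Define the scores $G_\theta=\nabla\ell_\theta(X,Y)$ and $G^{(s)}_\theta=\nabla\ell_\theta(X,f^{(s)}(X))$, and let $A_\theta=\mathbb E\nabla^2\ell_\theta(X,Y)$. With $c_s=\lim N_0/N_s$, set

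$$V_\theta(w)=\operatorname{var}\Big(G_\theta-\sum_{s=1}^Sw_sG_\theta^{(s)}\Big)+\sum_{s=1}^Sc_sw_s^2\operatorname{var}(G_\theta^{(s)}),\qquad \Sigma(\theta,w)=A_\theta^{-1}V_\theta(w)A_\theta^{-1}.$$

We omit the subscript when $\theta=\theta^*$. The estimator $\widehat\Sigma(\theta,w)$ uses source sample $s$ for $\operatorname{var}(G^{(s)}_\theta)$, the target sample for the other moments, and $N_0/N_s$ for $c_s$.

MPPI takes a minimizer $\widehat w$ of $\mathcal C_N(w)=\log\det\widehat\Sigma(\widehat\theta(w),w)$ over $\mathcal W$. Fix $\alpha\in(0,1)$ and write $t_p=\chi^2_{p,1-\alpha}$. The reported ellipsoid $C_\alpha$ contains $\theta^*$ exactly when $T_N(\widehat w)\le t_p$, where

$$T_N(w)=N_0\{\widehat\theta(w)-\theta^*\}^\top\widehat\Sigma(\widehat\theta(w),w)^{-1}\{\widehat\theta(w)-\theta^*\}.$$

Let $F(w)=\det V(w)$, a polynomial of degree at most $2p$. Its minimum over $\mathcal W$ is $F_*$, and its set of minimizers $\mathcal W^*$ is the *oracle set*.

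## 3 MPPI under Tied Oracle Weights

### 3.1 The Limiting Selection Rule

**Assumption 1.** The set $\Theta$ is compact and convex, and $\theta^*$ is an interior point and the unique minimizer of the risk. The matrices $A$ and $\operatorname{var}(G)$ are positive definite.

It follows that $V(w)$ is positive definite for every $w\in\mathbb R^S$. Indeed, $u^\top V(w)u=0$ forces each $w_su^\top G^{(s)}$, and hence $u^\top G$, to be constant.

**Assumption 2.** The losses $\ell_\theta(X,Y)$ and $\ell_\theta(X,f^{(s)}(X))$ are three times continuously differentiable in $\theta$ on a neighborhood of $\Theta$. On $\Theta$, they and their derivatives up to order three are bounded by a random variable with finite fourth moment.

**Assumption 3.** $N_0/N_s=c_s+o(N_0^{-1/2})$ with $0<c_s<\infty$.

These conditions are somewhat stronger than the regularity conditions of Li et al. (2026), because we need the fluctuations of $\mathcal C_N$ as well as its limit.

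**Lemma 1.** *Under Assumptions 1–3, there are a vector $\xi\sim\mathcal N(0,I_n)$, an affine map $L:\mathbb R^S\to\mathbb R^{p\times n}$ with $LL^\top=V$, and a polynomial map $g:\mathbb R^S\to\mathbb R^n$ of degree at most $2p+1$, such that*

$$\Big(\sqrt{N_0}\{\mathcal C_N-\log\det\Sigma(\theta^*,\cdot)\},\ T_N\Big)\xrightarrow{d}(\Gamma,T)$$

*in the uniform norm on $\mathcal W$, where*

$$\Gamma(w)=\frac{\langle g(w),\xi\rangle}{F(w)},\qquad T(w)=|V(w)^{-1/2}Z(w)|^2,\qquad Z(w)=L(w)\xi .$$

The next condition says that $\Gamma$ is able to break ties.

**Assumption 4.** $\operatorname{var}\{\Gamma(w)-\Gamma(w')\}>0$ for all distinct $w,w'\in\mathcal W^*$.

This is the usual condition for a Gaussian process to have a unique minimizer (Kim and Pollard, 1990). It holds trivially if the oracle weight is unique. It also holds whenever every $G^{(s)}$ has a Lebesgue density, as verified in Section A.

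**Lemma 2.** *Under Assumptions 1–4, $\Gamma$ almost surely has a unique minimizer $\widetilde w$ on $\mathcal W^*$, and $T_N(\widehat w)\xrightarrow{d}T^*:=T(\widetilde w)$.*

Each $T(w)$ has the $\chi_p^2$ distribution, but $T^*$ need not.

### 3.2 Theoretical Properties

We first give a condition under which ties do not matter. Let $\mu=\mathbb E(G\mid X)$ and $r=\sum_s c_s^{-1}$, and define

$$V_{\rm eff}=\operatorname{var}(G-\mu)+\frac{\operatorname{var}(\mu)}{1+r},\qquad \nu=\Big(\frac{F_*}{\det V_{\rm eff}}\Big)^{1/2}.$$

The matrix $A^{-1}V_{\rm eff}A^{-1}$ is the semiparametric efficiency bound when labels are missing completely at random (Robins et al., 1994). Thus $\nu$ is the ratio of the oracle MPPI volume to the efficient volume.

**Theorem 1.**

1. *Under Assumptions 1–3, if $p=1$ or $\nu\le2$, then $\Pr(\theta^*\in C_\alpha)\to1-\alpha$.*
2. *For all $p,S\ge2$ and $K>2$, there is a mean estimation problem satisfying Assumptions 1–4 with $\nu<K$ and $\limsup\Pr(\theta^*\in C_\alpha)<1-\alpha$.*

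The first part needs neither uniqueness nor Assumption 4. Beyond the factor two, the next theorem limits the effect of selection.

**Theorem 2.** *Under Assumptions 1–4, for all $t,u>0$ and $\sigma>1$,*

$$\Pr(T^*\ge t)\le\Pr(\chi_p^2\ge t-u)+(4p+2)^S(22\sigma)^{S+1}\exp\{-(1-\sigma^{-2})u/2\}.$$

For large $p$, the last term becomes small once $u$ exceeds about $2S\log p$. The bound does not depend on the loss, the predictors or the distribution, and it does not require the oracle set to be finite.

To state the main result, define

$$\mathrm{CP}(p,S)=\inf\ \liminf_{N_0\to\infty}\Pr(\theta^*\in C_\alpha),\qquad \Delta(p,S)=1-\alpha-\mathrm{CP}(p,S),\qquad \lambda=\frac{S\log p}{\sqrt p}.$$

The infimum is over all problems with $p$ parameters and $S$ sources that satisfy Assumptions 1–4, including all choices of the $c_s$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(1-\alpha)$.

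**Theorem 3.**

1. *If $p=1$ or $(p,S)=(2,1)$, then $\Delta(p,S)=0$. For all other pairs,*
$$a_\alpha\min\{1,\lambda\}\le\Delta(p,S)\le b_\alpha\min\{1,\lambda\},$$
*where $a_\alpha,b_\alpha>0$ depend only on $\alpha$.*
2. *Along any sequence of pairs $(p,S)$, $\mathrm{CP}(p,S)\to0$ if and only if $\lambda\to\infty$.*
3. *If $p\to\infty$ and $\log S/\log p\to0$, then*
$$\Delta(p,S)\sim\sqrt2\,\varphi(z)\,\frac{S\log p}{\sqrt p}.$$
4. *If $p\to\infty$ and $\lambda\to\lambda_0\in(0,\infty)$, then every limit point of $\mathrm{CP}(p,S)$ lies in $[\Phi(z-\sqrt2\lambda_0),\ \Phi(z-\lambda_0/\sqrt2)]$.*

The transition from nominal coverage to no coverage therefore occurs at $S\asymp\sqrt p/\log p$. Extra parameters allow more ties, but they also increase the spread of the Wald statistic, and for fixed $S$ the second effect eventually dominates.

### 3.3 Least Favorable Examples

Two examples give the lower bounds on $\Delta$. Both use $\ell_\theta(x,y)=|y-\theta|^2/2$, a ball $\Theta$ centered at $\theta^*=0$, and a common ratio $c_s=c$. Variables named $U$ are uniform signs. Variables named $\varepsilon$ have the two-point law with mean zero, variance one and $\varepsilon^2=1+\kappa\varepsilon$, where $\kappa>0$. All are independent unless stated otherwise.

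Either example can be padded to a larger $(p,S)$. An extra coordinate of $Y$ is a new sign that is not part of $X$ and is predicted by zero. An extra source predicts a new sign, appended to $X$, in the first coordinate and zero elsewhere. Such a source only adds variance, so its oracle weight is zero.

**Example 1.** Let $1\le k\le S$, $m\ge2$ and $km\le p$. Fix $0<x_1<\dots<x_m<1/S$ and put $q(x)=\prod_j(x-x_j)$. For small $\delta>0$, let $a_j+\mathrm i\beta_j$ be the root of $q(x)=\mathrm i\delta$ near $x_j$. Set

$$c=\delta^3,\qquad b_j=(1+c)a_j,\qquad \sigma_j^2=(1+c)(\beta_j^2-ca_j^2).$$

Take $X=(U_{sj})$ and $Y_{sj}=b_jU_{sj}+\sigma_j\varepsilon_{sj}$ for $s\le k$ and $j\le m$. Source $s$ predicts $U_{sj}$ in coordinate $(s,j)$ for each $j$, and zero elsewhere. There are exactly $m^k$ oracle weights.

In this example, the weight $w_s=x_j$ removes almost all the predictable variation from coordinate $(s,j)$. What remains is skewed, so its sample variance is smallest when its sample mean is most negative. Each source is therefore tuned to the coordinate with the most negative standardized noise average.

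**Example 2.** Let $0<\rho\le1$ and $\tau=100/\rho^2$. For $s=0,\dots,S$, put

$$E_s=\big(\tau^s(\varepsilon_s+\rho U_1),\ b_sU_2\big)^\top .$$

Let $X$ contain all these variables, and take $Y=E_0$ and $f^{(s)}(X)=E_0-E_s$. For small $c$, there are $b_s$ close to $\tau^{-s}$ for which the oracle set is $\{e_0,\dots,e_S\}$.

Here two parameters suffice for any number of ties. The competing ellipses have equal areas and very different aspect ratios, so mixing them increases the area.

Let $M_m,M_{m,1},M_{m,2},\dots$ be independent maxima of $m$ independent standard normal variables. They are also independent of the chi-square variables below.

**Proposition 1.** *For $1\le k\le S$, $m\ge2$ and $km\le p$,*

$$\mathrm{CP}(p,S)\le\Pr\Big(\sum_{s=1}^kM_{m,s}^2+\chi^2_{p-k}\le t_p\Big).\tag{1}$$

*For every $p\ge2$,*

$$\mathrm{CP}(p,S)\le\Pr\big(M_{S+1}^2+\chi^2_{p-1}\le t_p\big).\tag{2}$$

For instance, at the nominal level 95%, (2) gives $\mathrm{CP}(2,50)\le\Phi(\sqrt{t_2})^{51}<0.70$.

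## 4 Discussion

Uniqueness of the oracle weight cannot simply be deleted from the MPPI coverage guarantee. For smooth losses it can be replaced by $\nu\le2$, or approximately by Assumption 4 together with $S\log p\ll\sqrt p$.

### 4.1 Scope of the Results

Near ties behave like exact ties. In Example 1 with $S=1$ and small fixed $\delta$, replace $\sigma_1^2$ by $\sigma_1^2-1/N_0$. This lowers the nondegenerate minimum of $F$ at $x_1$ more than the others, so the oracle weight is unique for all large $N_0$. It changes $\mathcal C_N$ by only $O_p(1/N_0)$ and $T_N$ by $o_p(1)$, so the limiting law of $T_N(\widehat w)$ is unchanged.

The loss can be avoided by data splitting in the spirit of Cox (1975). Choose the weight from the first $\lfloor\sqrt{N_s}\rfloor$ observations of each sample, and compute the ellipsoid from all the data. This weight approaches $\mathcal W^*$, so the oracle volume is attained. Deleting those observations changes $T_N$ by $o_p(1)$ uniformly in $w$, and the remaining data are independent of the weight. The asymptotic coverage is then $1-\alpha$ under Assumptions 1–3.

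Finally, the upper bound in Theorem 3 is false without Assumption 4.

**Example 3.** Let $S=1$, let $p$ be divisible by four, and take the constants of Example 1 with $m=2$. For each $j=1,2$, give $p/2$ coordinates the form $Y_i=b_jU_i+\sigma_jU_i'$, and put $f^{(1)}(X)=X=(U_i)$. Arrange the coordinates of each type in independent pairs $(i,l)$. Within a pair, $U_i,U_l,U_i'$ are independent signs and $U_l'=-U_iU_lU_i'$. Use the loss $|y-\theta|^2/2+\omega|\theta|^4$ with $\omega>0$.

The signs are uncorrelated, so the oracle set is still $\{x_1,x_2\}$. Since $U_iU_i'+U_lU_l'=0$, the quadratic form $(Y-wX)^\top V(w)^{-1}(Y-wX)$ is nonrandom, as is $X^\top V(w)^{-1}X$. Hence $\Gamma\equiv0$. A second-order expansion gives

$$N_0(\mathcal C_N-\log F)\xrightarrow{d}\Gamma_2-8(p+2)\omega|Z|^2,$$

where the continuous processes $\Gamma_2$ and $Z$ do not depend on $\omega$. As $\omega\to\infty$, the limiting rule selects the oracle weight with the larger $|Z(w)|^2$.

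Now let $\delta\to0$. Up to a common factor, $|Z(x_j)|^2$ tends to the part of $T(x_j)$ contributed by the coordinates of the other type. The selected statistic therefore tends to $Q_0+\max(Q_1,Q_2)$, with independent $Q_i\sim\chi^2_{p/2}$. As $p\to\infty$, the corresponding coverage tends to $\Pr(\zeta+M_2\le\sqrt2z)<1-\alpha$, where $\zeta$ is an independent standard normal variable.

### 4.2 Future Work

The exact limit in the critical range $S\asymp\sqrt p/\log p$ remains open, since the two shifts in Theorem 3(4) differ by a factor of two. Our examples use source samples much larger than the target sample, and the worst case for prescribed ratios $c_s$ is also unknown. We have not treated dimensions that grow with $N_0$, or estimated distribution shifts.

## Supplementary Material

### A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For every $w$, the objective defining $\widehat\theta(w)$ has expectation $\mathbb E\ell_\theta(X,Y)$. The uniform law of large numbers and Assumption 1 give $\sup_w|\widehat\theta(w)-\theta^*|=o_p(1)$. Expanding the first-order condition gives, uniformly in $w$,

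$$\sqrt{N_0}\{\widehat\theta(w)-\theta^*\}=-A^{-1}Z_N(w)+o_p(1),\qquad Z_N(w)=\sqrt{N_0}\Big\{\mathbb P_0G+\sum_sw_s(\mathbb P_s-\mathbb P_0)G^{(s)}\Big\}.$$

By Assumption 2, the $\theta$-derivatives of $\widehat V_\theta(w)$ and $\widehat A_\theta$ converge uniformly to their continuous population versions. Hence

$$\sqrt{N_0}\{\widehat V_{\widehat\theta(w)}(w)-V(w)\}=\sqrt{N_0}\{\widehat V_{\theta^*}(w)-V(w)\}-\partial_\theta V_{\theta^*}(w)[A^{-1}Z_N(w)]+o_p(1),$$

and the same expansion holds for $\widehat A$.

By the central limit theorem and Assumption 3, these two processes and $Z_N$ converge jointly to polynomials $\dot V$, $\dot A$ and $Z$ in $w$, of degrees at most 3, 1 and 1. Their finitely many coefficients are centered and jointly Gaussian, so they are linear functions of a standard normal vector $\xi$. Also $\operatorname{var}Z(w)=V(w)$. The delta method gives the stated convergence, with

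$$\Gamma(w)=\operatorname{tr}\{V(w)^{-1}\dot V(w)\}-2\operatorname{tr}\{A^{-1}\dot A(w)\}.$$

The adjugate of $V$ has degree at most $2p-2$, so $F\Gamma$ has degree at most $2p+1$. ∎

**Proof of Lemma 2.** The function $\xi\mapsto\min_{\mathcal W^*}\Gamma$ is finite and concave, hence differentiable almost everywhere. Every minimizer $w$ supplies the supergradient $g(w)/F_*$. Assumption 4 says that $g$ is injective on $\mathcal W^*$, which proves uniqueness.

Suppose that deterministic functions $\Gamma_N$ converge uniformly to a continuous $\Gamma$. Then every limit point of minimizers of $\sqrt{N_0}\log(F/F_*)+\Gamma_N$ lies in $\mathcal W^*$ and minimizes $\Gamma$ there. Lemma 1 and the extended continuous mapping theorem finish the proof. ∎

**Densities imply Assumption 4.** The contribution of source sample $s$ to $\Gamma(w)$ is the limiting empirical process evaluated at a quadratic polynomial in $G^{(s)}$. Its quadratic part has matrix $c_s^{3/2}w_s^2V(w)^{-1}$. The samples are independent. So if $G^{(s)}$ has a density and $\Gamma(w)=\Gamma(w')$ almost surely, then $w_s^2V(w)^{-1}=(w_s')^2V(w')^{-1}$. For $w,w'\in\mathcal W^*$, taking determinants gives $w_s=w_s'$.

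### B Proof of Theorem 1(1)

Enlarge $\xi$ so that it also represents the joint Gaussian limit $Z_{\rm eff}$ of

$$\sqrt{N_0}\Big\{\mathbb P_0\Big(G-\frac r{1+r}\mu\Big)+\sum_s\frac{\mathbb P_s\mu}{c_s(1+r)}\Big\}.$$

Since $G^{(s)}$ is a function of $X$, we have $\operatorname{cov}(G^{(s)},G)=\operatorname{cov}(G^{(s)},\mu)$. Direct calculation then gives $\operatorname{var}Z_{\rm eff}=\operatorname{cov}(Z(w),Z_{\rm eff})=V_{\rm eff}$. Write $V_{\rm eff}^{-1/2}\{Z(w)-Z_{\rm eff}\}=J(w)\xi$. The matrix $J(w)$ is affine in $w$, and for all $w\in\mathbb R^S$,

$$\frac{F(w)}{\det V_{\rm eff}}=\det\{I+J(w)J(w)^\top\}\ge1+\|J(w)\|_{\rm F}^2.\tag{3}$$

We claim that $\{J:\det(I+JJ^\top)\le K\}$ is convex for $1\le K\le4$. When $p=1$, this set is a ball for every $K\ge1$.

Let $\phi(x)=\sum_i\log(1+x_i^2)$ on $\mathbb R^p$. Suppose that $\phi(x)<\log4$ and that the derivative of $\phi$ at $x$ in a direction $u\ne0$ vanishes. With $v_i=u_i/(1+x_i^2)$, this means $\sum_ix_iv_i=0$. We show that the second derivative, $2\sum_i(1-x_i^2)v_i^2$, is positive.

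This is clear if all $x_i^2<1$. Otherwise, say $a=x_1^2\ge1$, and put $b=\sum_{i>1}x_i^2$ and $v'=(v_2,\dots,v_p)$. The Cauchy–Schwarz inequality gives $av_1^2\le b|v'|^2$, so $v'\ne0$ and

$$\sum_i(1-x_i^2)v_i^2\ge\frac{a+b-2ab}{a}\,|v'|^2 .$$

Moreover, $(1+\sqrt{ab})^2\le(1+a)(1+b)\le e^{\phi(x)}<4$. Thus $ab<1$, and so $a+b>2ab$.

It follows that $\Omega_K=\{\phi\le\log K\}$ is convex for $K<4$. Indeed, suppose that a segment with endpoints in $\Omega_K$ leaves $\Omega_K$. Shrinking it toward the origin produces a segment on which $\phi$ has an interior maximum in $(\log K,\log4)$, which we have just excluded. The case $K=4$ follows by taking the closure of the union of these sets.

For $K>1$, the set $\Omega_K$ is therefore the unit ball of a norm invariant under permutations and sign changes. By von Neumann's theorem, such a norm applied to the singular values is a norm on matrices (Horn and Johnson, 1991, Section 3.5). This proves the claim, the case $K=1$ being trivial.

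Now let $w,w'\in\mathcal W^*$. By the claim with $K=\nu^2$, we have $F=F_*$ on the segment between them. Since $F$ is a polynomial, it is constant on the whole line. By (3), the affine map $J$ is bounded on this line and hence constant. Thus $Z(w)$, $V(w)$ and $T(w)$ are the same for all oracle weights. Since $\widehat w$ approaches $\mathcal W^*$ in probability, Lemma 1 gives $T_N(\widehat w)\xrightarrow{d}\chi_p^2$. ∎

### C Proof of Theorem 2

Put $B(w)=V(w)^{-1/2}L(w)$, which has orthonormal rows. Write $\varphi_k$ for the standard normal density on $\mathbb R^k$, and set

$$\gamma=1-\sigma^{-2},\qquad \Lambda=(4p+2)^S(22\sigma)^{S+1}.$$

**Step 1: regularization.** Let $x=(\xi,\eta)\sim\mathcal N(0,I_{n+S})$. For $\epsilon>0$ and $w$ in the interior of $\mathcal W$, define

$$h(w,\xi)=\frac{\langle g(w),\xi\rangle}{F(w)}+\frac1\epsilon\log\frac{F(w)}{F_*}-\epsilon\sum_{s=0}^S\log w_s,\qquad H_x(w)=h(w,\xi)+\epsilon\langle\eta,w\rangle .$$

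The function $H_x$ diverges at the boundary, so it attains its minimum. The minimum value is concave in $\eta$, and every minimizer $w$ supplies the supergradient $\epsilon w$. Hence the minimizer $w_\epsilon$ is almost surely unique. By Sard's theorem for $w\mapsto-\nabla h(w,\xi)/\epsilon$, it is almost surely a nondegenerate critical point. Here and below, derivatives are taken in $w$.

We have $H_x\ge\Gamma+\epsilon^{-1}\log(F/F_*)-\epsilon|\eta|$. On the other hand, for a fixed interior point $\bar w$,

$$H_x\big((1-\epsilon^2)\widetilde w+\epsilon^2\bar w\big)\to\Gamma(\widetilde w)\qquad(\epsilon\to0).$$

Therefore $w_\epsilon\to\widetilde w$ and $T_\epsilon:=T(w_\epsilon)\to T^*$ almost surely. Any bound on $\Pr(T_\epsilon>t)$ that is continuous in $t$ and free of $\epsilon$ thus also bounds $\Pr(T^*\ge t)$.

Let $\operatorname{Crit}(x)$ be the set of nondegenerate critical points of $H_x$. They are nonsingular solutions of the $S$ polynomial equations $F^2w_0w_s\,\partial_sH_x=0$, each of degree at most $4p+2$. Bézout's theorem gives

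$$\#\operatorname{Crit}(x)\le(4p+2)^S\quad\text{for every }x.\tag{4}$$

Let $\Psi(w,\xi)=(\xi,-\nabla h(w,\xi)/\epsilon)$. For measurable $\phi\ge0$, the area formula gives

$$\int\sum_{w\in\operatorname{Crit}(x)}\phi(w,x)\,dx=\epsilon^{-S}\iint\phi(w,\Psi(w,\xi))\,|\det\nabla^2h(w,\xi)|\,d\xi\,dw.\tag{5}$$

**Step 2: reduction to one direction.** Let $K_w$ be the set of $\xi$ for which $h(\cdot,\xi)$ lies everywhere above its tangent plane at $w$. Since $h$ is affine in $\xi$, this set is convex. By (5), the pair $(w_\epsilon,\xi)$ has density

$$\varphi_n(\xi)\cdot\Big[\epsilon^{-S}\varphi_S(\nabla h(w,\xi)/\epsilon)\,\det\nabla^2h(w,\xi)\,\mathbf 1_{K_w}(\xi)\Big].$$

The gradient and Hessian are affine in $\xi$, and the Hessian is positive semidefinite on $K_w$. The determinant is log-concave on positive semidefinite matrices, so the bracket is log-concave in $\xi$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence, given $w_\epsilon=w$, the vector $\bar Z=B(w)\xi$ has density $\varphi_pe^{-\psi}$ for a convex function $\psi$ with values in $(-\infty,\infty]$. We take $\psi$ lower semicontinuous.

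Let $m=m_w$ be the unique minimizer of $\psi+|\cdot|^2/2$. It is measurable in $w$, being the limit of the barycenters of the normalized powers of the conditional density. Since $-m$ is a subgradient of $\psi$ at $m$, the convex function $y\mapsto\psi(m+y)+\langle m,y\rangle$ is minimized at zero. It is therefore nondecreasing along rays.

The conditional density of $\bar Z-m$ is proportional to $\varphi_p(y)\exp\{-\psi(m+y)-\langle m,y\rangle\}$. So $Q=|\bar Z-m|^2$ has a nonincreasing density with respect to the $\chi^2_p$ law, and is stochastically no larger than $\chi_p^2$. Finally,

$$T_\epsilon=Q+2\langle\bar Z,m\rangle-|m|^2\le Q+\langle x,d_{w_\epsilon}\rangle^2,\tag{6}$$

where $d_w=(B(w)^\top m_w/|m_w|,\,0)$ is a unit vector in $\mathbb R^{n+S}$. If $m_w=0$, take any fixed unit vector.

**Step 3: controlling that direction.** The set $\mathcal A_w=\Psi(w,\mathbb R^n)$ is an affine subspace of dimension $n$. Let $a_w$ be its point nearest to the origin. Choose, measurably in $w$, a unit vector $v_w$ in its direction space such that the projection of $d_w$ on that space is a multiple of $v_w$. Let $\mathcal Y_w$ be the orthogonal complement of $v_w$ in the direction space.

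Every $x\in\mathcal A_w$ has an orthogonal decomposition $x=a_w+\zeta v_w+y$ with $y\in\mathcal Y_w$. Since $d_w\perp\mathcal Y_w$,

$$\langle x,d_w\rangle^2\le R:=|a_w|^2+\zeta^2 .$$

The random vector $x$ lies in $\mathcal A_{w_\epsilon}$. Evaluating $R$ at $(w_\epsilon,x)$, we obtain from (6) that $T_\epsilon\le Q+R$.

For fixed $w$, the map $\Psi(w,\cdot)$ is affine and injective. So the right side of (5) equals $\int\int_{\mathcal A_w}\phi(w,x)|D_w(x)|\,dx\,dw$, where $D_w$ is a polynomial of degree at most $S$ on $\mathcal A_w$. With $y$ standard normal on $\mathcal Y_w$, define

$$I(\tau,\rho)=(2\pi)^{-(S+1)/2}\iint e^{-(|a_w|^2+\zeta^2)/(2\tau^2)}\ \mathbb E_y|D_w(a_w+\zeta v_w+\rho y)|\,d\zeta\,dw .$$

This quantity is nondecreasing in $\tau$. Since $w_\epsilon\in\operatorname{Crit}(x)$, formula (5) gives

$$\mathbb Ee^{\gamma R/2}\le I(\sigma,1).$$

Applying (5) to the density of $\mathcal N(0,\tau^2I_{n+S})$ and using (4) gives

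$$I(\tau,\tau)=\tau^{S+1}\,\mathbb E\#\operatorname{Crit}(\tau x)\le\tau^{S+1}(4p+2)^S .$$

To connect these bounds, interpolate the polynomial $\rho\mapsto D_w(a_w+\zeta v_w+\rho y)$ at the nodes $\tau_j=\sigma(1+j/S)$, $j=0,\dots,S$. The Lagrange basis polynomials $l_j$ satisfy

$$\sum_j|l_j(1)|\le\sum_j\frac{(2S)^S}{j!\,(S-j)!}=\frac{(4S)^S}{S!}\le(4e)^S .$$

Consequently,

$$I(\sigma,1)\le\sum_j|l_j(1)|\,I(\sigma,\tau_j)\le\sum_j|l_j(1)|\,I(\tau_j,\tau_j)\le(4e)^S(2\sigma)^{S+1}(4p+2)^S\le\Lambda .\tag{7}$$

Markov's inequality gives $\Pr(R>u)\le\Lambda e^{-\gamma u/2}$. Together with $T_\epsilon\le Q+R$ and Step 1, this proves Theorem 2. ∎

**A refinement.** The leading constant for fixed $S$ needs a slightly stronger bound. For $p\ge2S+4$, $0<\delta<1$ and $u,u'>0$,

$$\Pr(T^*\ge t)\le\Pr(\chi_p^2\ge t-u)+\Lambda e^{-\gamma u'/2}+C_{S,\delta}\,\Lambda e^{-\gamma u/2}\Big(\frac{u'}{\sqrt p}\Big)^{1-\delta}.\tag{8}$$

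To prove it, note that $T_\epsilon>t$ implies one of the events $\{Q>t-u\}$, $\{R>u'\}$ and $\{R>u,\ t<T_\epsilon\le t+u'\}$. Only the last one remains to be bounded.

Fix $w$ and $\zeta$, and let $y$ be standard normal on $\mathcal Y_w$. This space has codimension $S+1$, so it meets the row space of $(B(w),0)$ in dimension at least $p-S-1$. Thus $|(B(w),0)(a_w+\zeta v_w+y)|^2$ is the sum of a $\chi^2_{p-S-1}$ variable and an independent variable. The event $\mathcal E$ that it falls in $(t,t+u']$ therefore has probability at most $Cu'/\sqrt p$.

For polynomials of degree at most $S$ in Gaussian variables, the $L^{1/\delta}$ norm is at most a constant times the $L^1$ norm, and the constant depends only on $S$ and $\delta$ (Janson, 1997, Chapter 5). Hölder's inequality then gives

$$\mathbb E_y(|D_w|\mathbf 1_{\mathcal E})\le C_{S,\delta}(u'/\sqrt p)^{1-\delta}\,\mathbb E_y|D_w|.$$

By (5) and (7),

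$$\mathbb E\big(e^{\gamma R/2}\mathbf 1\{t<T_\epsilon\le t+u'\}\big)\le C_{S,\delta}(u'/\sqrt p)^{1-\delta}\Lambda .$$

Markov's inequality and Step 1 yield (8).

### D Proofs of Proposition 1 and Theorem 1(2)

In mean estimation, $\widehat A=I$ and $\widehat V$ does not depend on $\theta$. Let $\mathbb G_0,\dots,\mathbb G_S$ be the independent limiting empirical processes, and put $E(w)=Y-\sum_sw_sf^{(s)}$. All variables in the examples are centered, so

$$\begin{aligned}-Z(w)&=\mathbb G_0E(w)+\sqrt c\sum_sw_s\mathbb G_sf^{(s)},\\ \Gamma(w)&=\mathbb G_0\{E(w)^\top V(w)^{-1}E(w)\}+c^{3/2}\sum_sw_s^2\,\mathbb G_s\{f^{(s)\top}V(w)^{-1}f^{(s)}\}.\end{aligned}\tag{9}$$

The variables $U$ and $\varepsilon$, together with products of two distinct ones, are centered and orthonormal. Hence $\mathbb G_0$ maps them to independent standard normal variables. Also $\mathbb G_0U^2=0$ and $\mathbb G_0\varepsilon^2=\kappa\mathbb G_0\varepsilon$. A padded coordinate adds an independent $\chi_1^2$ variable to $T$ and nothing to $\Gamma$.

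In each construction below, $\mathcal W^*$ is finite. As the design constants vary, a positive multiple of $\Gamma$ converges on $\mathcal W^*$ to a process whose differences have positive variance. So Assumption 4 eventually holds, and $T^*$ converges in law to the statistic selected by the limit process.

**Proof of (1).** The roots of $q$ are simple, so $a_j+\mathrm i\beta_j=x_j+\mathrm i\delta/q'(x_j)+O(\delta^2)$. Thus $\sigma_j^2>0$ for small $\delta$, with $\sigma_j\asymp\delta$ and $b_j-x_j=O(\delta^2)$. The matrix $V(w)$ is diagonal with entries $v_j(w_s)$, where

$$v_j(x)=(b_j-x)^2+cx^2+\sigma_j^2=(1+c)\{(x-a_j)^2+\beta_j^2\}.$$

Therefore $\prod_jv_j(x)=(1+c)^m\{q(x)^2+\delta^2\}$, and the oracle set is $\{x_1,\dots,x_m\}^k$.

Write $\xi_{sj}=\mathbb G_0\varepsilon_{sj}$, suppose $w_s=x_j$, and let $\delta\to0$ in (9). Since $v_j(x_j)\sim\sigma_j^2$, coordinate $(s,j)$ contributes $\kappa\xi_{sj}$ to $\Gamma$ and $\xi_{sj}^2$ to $T$ in the limit. For $l\ne j$, we have $v_l(x_j)\to(x_l-x_j)^2$. So coordinate $(s,l)$ contributes zero to $\Gamma$ and $(\mathbb G_0U_{sl})^2$ to $T$.

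The limiting rule thus selects $\arg\min_j\xi_{sj}$ in each block, and $T^*$ tends in law to $\sum_sM_{m,s}^2+\chi^2_{p-k}$. ∎

**Proof of (2).** Here $E(w)=\sum_{s=0}^Sw_sE_s$. The matrix $V(w)$ is diagonal, and its entries are quadratic forms in $(w_0,\dots,w_S)$ with nonnegative coefficients. Coefficient by coefficient,

$$V_{11}(w)\ge\rho^2\Big(\sum_s\tau^sw_s\Big)^2,\qquad V_{22}(w)\ge\Big(\sum_sb_sw_s\Big)^2 .$$

Set $b_0=1$. At $c=0$ we have $F(e_s)=(1+\rho^2)\tau^{2s}b_s^2$. For small $c$, the intermediate value theorem gives $b_s$ with $F(e_s)=1+\rho^2$ and $b_s\to\tau^{-s}$ as $c\to0$.

Consider a monomial $w_iw_jw_kw_l$ with $i\ge j\ge k\ge l$ and $i>l$. For small $c$, its coefficient in $F$ is at least

$$\rho^2\tau^{i+j}b_kb_l\ge\rho^2\tau/2=50>24(1+\rho^2).$$

Hence $F(w)\ge(1+\rho^2)(\sum_{s=0}^Sw_s)^4=1+\rho^2$, with equality only at the vertices.

Let $c\to0$ and then $\rho\to0$, and write $\xi_s=\mathbb G_0\varepsilon_s$. By (9), $\Gamma(e_s)\to\kappa\xi_s$ and $T(e_s)\to\xi_s^2+(\mathbb G_0U_2)^2$. Padding gives (2). ∎

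**Proof of Theorem 1(2).** Take $p=S=2$ and pad afterward. Let $u_0,u_1,u_2$ be unit vectors at angles $0,\pi/3,2\pi/3$, and let $H_s=2u_su_s^\top-I$. With independent sign vectors $U,U'\in\{\pm1\}^2$, put

$$E_s=U'+(dI+\rho_sH_s)U+\delta\varepsilon_su_s,\qquad X=(U,\varepsilon_0,\varepsilon_1,\varepsilon_2),\qquad Y=E_0,\qquad f^{(s)}=E_0-E_s .$$

Since $U'$ is independent of $X$, we have $V_{\rm eff}\succeq I$, also after padding. Hence $\nu^2\le F_*$.

First set $c=\delta=0$ and $\rho_s=\rho$, where $d>1$ and $0<\rho^2<d^2-1$. The matrix $\sum_sw_sH_s$ has eigenvalues $\pm h(w)$, where $h(w)=|\sum_sw_se^{2\pi\mathrm is/3}|$. Thus

$$F(w)=\{d^2-1-\rho^2h(w)^2\}^2+4d^2 .$$

This function is minimized exactly at the three vertices, where its inward directional derivatives are strictly positive. Choose $d$ so close to one that $F_*<K^2$.

Now fix a small $\delta>0$. By rotational symmetry, the three vertex values remain equal. For $s=1,2$, the value $F(e_s)$ involves only $\rho_0$ and $\rho_s$ among the $\rho_j$, and $\partial F(e_s)/\partial\rho_s\ne0$. For small $c>0$ we can therefore restore equality by adjusting $\rho_1$ and $\rho_2$, with $\rho_s\to\rho$ as $c\to0$. These perturbations of $F$ are small in $C^1$. So the oracle set remains $\{e_0,e_1,e_2\}$, and $F_*<K^2$. None of this depends on $\kappa$.

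At $c=0$, the number $\beta=\delta^2u_s^\top V(e_s)^{-1}u_s\in(0,1)$ does not depend on $s$, and $u_s$ is an eigenvector of $V(e_s)$. Let $c\to0$ and then $\kappa\to\infty$. By (9), $\Gamma(e_s)/(\kappa\beta)\to\mathbb G_0\varepsilon_s$. After padding, $T^*$ tends in law to

$$\big(\sqrt\beta M_3+\sqrt{1-\beta}\,\zeta\big)^2+\chi^2_{p-1},\tag{10}$$

where $\zeta$ is an independent standard normal variable.

For $x>0$,

$$\Pr(|M_3|\le x)=\Phi(x)^3-\Phi(-x)^3<\Phi(x)-\Phi(-x).$$

Given $M_3=x$, the probability that (10) is at most $t_p$ is a nonincreasing, nonconstant function of $|x|$. Replacing $M_3$ by a standard normal variable would make (10) a $\chi_p^2$ variable. So the probability that (10) is at most $t_p$ is strictly less than $1-\alpha$. This last argument applies to every $\beta\in(0,1]$. ∎

### E Proof of Theorem 3

**Fixed pairs.** The case $p=1$ follows from Theorem 1.

Let $(p,S)=(2,1)$. If $F$ is constant, (3) shows that $T(w)$ does not depend on $w$. Otherwise $F$ has degree at most four and a positive leading coefficient. Three zeros of $F-F_*$ in $[0,1]$ would have to be $0$, $1$ and a double interior zero. That would make $F-F_*$ negative somewhere in $(0,1)$, so there are at most two oracle weights.

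If there are two, say $w$ and $w'$, use the symmetry $\xi\mapsto-\xi$. It preserves $T$ and reverses the sign of $\Gamma$, so

$$\Pr\{T(w)\le t,\ \Gamma(w)<\Gamma(w')\}=\tfrac12\Pr(\chi_2^2\le t).$$

The same holds with $w$ and $w'$ exchanged. Thus $T^*\sim\chi^2_2$ in every case, and $\Delta(2,1)=0$.

For all other pairs, $\Delta>0$. This follows from Theorem 1(2) when $S\ge2$. When $S=1$ and $p\ge3$, it follows from (1) with $k=1$ and $m=3$, which is (10) with $\beta=1$.

Also $\mathrm{CP}(p,S)>0$ for every pair. Indeed, the rows of all the matrices $L(w)$ span a space of dimension at most $p(S+1)$, and $T^*$ is at most the squared norm of the projection of $\xi$ on this space.

**Upper bounds as $p\to\infty$.** We use the central and local limit theorems for the chi-square law. They give $t_p=p+(z+o(1))\sqrt{2p}$ and

$$\Pr(t_p-u<\chi^2_{p-k}\le t_p)\sim\frac{u\,\varphi(z)}{\sqrt{2p}}\qquad\text{if }u>0\text{ and }u,k=o(\sqrt p).\tag{11}$$

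Fix $\sigma$ and apply Theorem 2 with $\gamma u=2\log(p\Lambda)$. By Lemma 2, uniformly in $S$,

$$\mathrm{CP}(p,S)\ge\Pr(\chi_p^2<t_p-u)-\frac1p,\qquad u=\frac{2+o(1)}{\gamma}(S+1)\log p.\tag{12}$$

For fixed $S$, apply (8) instead, with $\gamma u=2(S+\delta)\log p$ and $\gamma u'=2(S+1)\log p$. Its last two terms are $O(1/p)$ and $O(p^{-(1+\delta)/2}\log p)$.

Suppose $\lambda\to0$. Use (12) along subsequences with $S\to\infty$, and (8) along subsequences with constant $S$. Apply (11), and then let $\sigma\to\infty$ and $\delta\to0$. This gives

$$\Delta(p,S)\le(1+o(1))\sqrt2\,\varphi(z)\lambda .\tag{13}$$

If instead $\lambda\to\lambda_0\in(0,\infty)$, then $S\to\infty$, and (12) gives $\liminf\mathrm{CP}\ge\Phi(z-\sqrt2\lambda_0)$.

**Lower bounds as $p\to\infty$.** Recall that $M_m^2/(2\log m)\to1$ in $L^1$. Hence $D=\sum_{s\le k}M_{m,s}^2$ satisfies $D/(2k\log m)\to1$ in probability as $m\to\infty$, uniformly in $k$.

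If $\lambda$ is bounded, apply (1) with $k=S$ and $m=\lfloor p/S\rfloor$. For $d=(2-\delta)S\log m$ with fixed $\delta\in(0,1)$,

$$1-\mathrm{CP}(p,S)\ge\Pr(\chi^2_{p-S}>t_p)+\Pr(D\ge d)\Pr(t_p-d<\chi^2_{p-S}\le t_p).$$

The first term is $\alpha-O(S/\sqrt p)$, and $\Pr(D\ge d)\to1$. If $\lambda\to0$, apply (11) and let $\delta\to0$ to obtain

$$\Delta(p,S)\ge(1+o(1))\sqrt2\,\varphi(z)\lambda\,\frac{\log(p/S)}{\log p}.\tag{14}$$

The last ratio is eventually at least $1/2$, and it tends to one if $\log S/\log p\to0$. Together with (13), this proves part 3.

If $\lambda\to\lambda_0\in(0,\infty)$, then $2S\log m/\sqrt{2p}\to\lambda_0/\sqrt2$. So (1) gives $\limsup\mathrm{CP}\le\Phi(z-\lambda_0/\sqrt2)$, which completes part 4.

If $\lambda\to\infty$, take $m=\lfloor\sqrt p\rfloor$ and $k=\min(S,m)$. Then $D/\sqrt p\to\infty$ in probability, while $\chi^2_{p-k}=t_p+O_p(\sqrt p)$. So $\mathrm{CP}\to0$ by (1).

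**Conclusion.** Every sequence of pairs with $p\ge2$ has a subsequence of one of three types:

- The pair $(p,S)$ is constant. Then $\mathrm{CP}>0$, and $\Delta>0$ unless the pair is $(2,1)$.
- The dimension $p$ is constant and $S\to\infty$. Then $\lambda\to\infty$, and $\mathrm{CP}\to0$ by (2).
- We have $p\to\infty$, and $\lambda$ converges in $[0,\infty]$. This case was treated above.

Apart from the pair $(2,1)$, the ratio $\Delta/\min\{1,\lambda\}$ stays bounded away from zero and infinity along each such subsequence. This proves part 1. Along each of them, $\mathrm{CP}\to0$ if $\lambda\to\infty$, and $\mathrm{CP}$ stays bounded away from zero otherwise. This proves part 2. ∎
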